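# On TD(0) with function approximation: The limit and the price of exponential convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korda and Prashanth proposed a centered variant of TD(0) and claimed that it converges exponentially fast, in expectation, along one Markov trajectory. The mean squared error cannot decay this fast. We determine how fast the bias can decay, and what this costs. Let $\mu$ be the smallest eigenvalue of the second-moment matrix of the features, $\beta$ the discount factor and $\tau$ the mixing time. Consider all estimators whose asymptotic mean squared error is within a factor $1/(1-\delta)$ of that of averaged TD(0). Their best worst-case bias after $n$ steps is $2^{-\Theta(n\min\{\delta,\,\mu(1-\beta)\}/\tau)}$. The rate in the exponent is exactly $\delta/\tau$ when $\delta$ is below a constant multiple of $\mu(1-\beta)$. In particular, no efficient estimator has exponentially small bias. The optimum is attained by a centered scheme with random pauses and a signed weight, which knows neither $\mu$ nor $\tau$. TD(0) itself cannot beat $e^{-O(\sqrt n)}$, for any schedule of step sizes in $[0,1]$ and any iterate averaging.

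## 1 Introduction

Policy evaluation asks for the value function of a fixed policy, given one trajectory $s_0,s_1,\dots$ of the Markov chain that the policy induces. On a large state space one settles for a linear approximation $\theta^\top\phi(s)$ with $\theta\in\mathbb R^d$.

**Temporal difference learning** is the usual method for this task. With features $\phi_t=\phi(s_t)$, rewards $r_t=r(s_t)$ and step sizes $\gamma_t$, TD(0) performs

$$\theta_{t+1}=\theta_t+\gamma_t(b_t-A_t\theta_t),\qquad A_t=\phi_t(\phi_t-\beta\phi_{t+1})^\top,\quad b_t=r_t\phi_t. \tag{1}$$

Under standard conditions it converges to $\theta^*=A^{-1}b$, where $A$ and $b$ are the stationary means of $A_t$ and $b_t$ (Tsitsiklis and Van Roy, 1997).

**Exponential convergence.** Korda and Prashanth (2014) added a centering term to (1). For the resulting algorithm, CTD, they stated an exponentially decaying bound on the expected squared error. Xu et al. (2020) located errors in the proof and established convergence to a neighbourhood of $\theta^*$. The original statement cannot be restored by any algorithm, since the problem contains mean estimation (Mustafin et al., 2022, Appendix A).

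**Our work.** We study the form of the claim that this objection leaves open: exponential convergence of the *mean* of the output to $\theta^*$. The bias is the part of the error that survives when independent runs are averaged, so it limits how many parallel runs are useful.

***Exponentially small bias is hard to obtain for two reasons.***

**(1)** The target is a nonlinear function of stationary means. A series for $A^{-1}b$ with error $2^{-k}$ involves products of about $k$ estimates of $A$.

**(2)** Making consecutive estimates independent up to $2^{-k}$ takes a pause of $k\tau$ steps between them. The total is $k^2\tau$ steps, which suggests that $e^{-\Theta(\sqrt n)}$ is the best rate.

We prove that this barrier holds for TD(0). We then pass it with signed weights, which let $k$ pauses of *total* length $O(k\tau)$ do the same work.

**Our contributions** are the following. Write $\lambda=\mu(1-\beta)$.

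**(1) *A barrier for TD(0).*** With any step sizes in $[0,1]$ and any averaging, the worst-case bias is at least $10^{-3}\mu\, e^{-18\sqrt{n\mu/\tau}}$ (Theorem 1).

**(2) *The limit.*** No estimator with bounded second moment has bias below $e^{-O(1+n\lambda/\tau)}$ (Theorem 2).

**(3) *The price.*** Bias $2^{-\delta n/\tau}$ forces any estimator to lose a fraction $\delta$ of its samples (Theorem 3).

**(4) *A matching estimator.*** One centered scheme meets both of the last two bounds (Theorem 4).

Together these determine the best bias exponent $\kappa^*(\delta)$ at efficiency loss $\delta$ (Theorem 5):

$$\frac{\min\{\delta,c\lambda\}}{\tau}\le\kappa^*(\delta)\le\frac{\min\{\delta,C\lambda\}}{\tau}.$$

**Related work.** Instance-dependent bounds on the mean squared error are given by Mou et al. (2021) and Li et al. (2023). The closest work on the bias is that of Huo et al. (2022). They show that a constant step size $\gamma$ leaves a bias of order $\gamma$, which extrapolation over $k$ step sizes reduces to $O(\gamma^k)$. Lauand and Meyn (2024) treat vanishing step sizes. Updating only every $g$-th step (Nagaraj et al., 2020; Samsonov et al., 2024) trades a mixing error that is exponentially small in $g$ against a transient that is exponentially small in $n/g$. Theorem 1 covers such schemes. Burn-in for the sample mean of a chain is analysed by Rudolf (2012), and general bias–variance inequalities are given by Derumigny and Schmidt-Hieber (2023). To our knowledge, the optimal bias exponent for $\theta^*$ and its cost in variance have not been determined in the literature.

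Several of our tools are borrowed.

- Expansion around a pilot estimate, with separate samples for separate factors, is standard for independent data (e.g., Koltchinskii and Li, 2023). So is exchanging the roles of subsamples (Schick, 1986).
- Randomized telescoping sums for Markov chains appear in Glynn and Rhee (2014). They use coupled copies of the chain, which we do not have.
- Lemma 2 truncates a product of series by total degree, as in the robust polynomials of Sherstov (2013).
- Lemma 1 uses a familiar expansion of moments (cf. Naor et al., 2020).
- Complex analysis was used for estimation lower bounds by Polyanskiy et al. (2017).

## 2 TD(0) with Linear Approximation

Fix $\beta\in(0,1)$. The policy induces a chain on a countable state space, with kernel $P$ and stationary distribution $\Psi$. We write $\mathbb E_\Psi$ for expectation under the stationary chain, so that $A=\mathbb E_\Psi A_0$ and $b=\mathbb E_\Psi b_0$. The noise at the fixed point is $f_t=b_t-A_t\theta^*$. For an interval $I$ of times, $A_I,b_I,f_I$ denote averages over $t\in I$. Put

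$$\sigma_*^2=\lim_{m\to\infty}m\,\mathbb E_\Psi\|A^{-1}f_{[0,m)}\|^2 .$$

This is the trace of the asymptotic covariance of averaged TD(0), and is our benchmark for efficiency (see Mou et al., 2021).

An *estimator* is any function, possibly randomized, of the observations $(\phi_t,r_t)_{0\le t\le n}$. TD(0), CTD and least squares TD are examples. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Lower bounds

### 3.1 Assumptions

Fix $\mu\in(0,1/4]$ and an integer $\tau\ge1$.

**(A1) *Ergodicity.*** The chain is irreducible and aperiodic, with stationary distribution $\Psi$.

**(A2) *Bounded rewards.*** $|r(s)|\le1$ for all $s$.

**(A3) *Linear independence.*** $\mathbb E_\Psi\,\phi_0\phi_0^\top\succeq\mu\,\mathrm{Id}$.

**(A4) *Bounded features.*** $\|\phi(s)\|\le1$ for all $s$.

**(A5) *Mixing.*** $d_{\rm TV}(P^\tau(s,\cdot),P^\tau(s',\cdot))\le1/2$ for all $s,s'$.

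The first four are those of Korda and Prashanth, and (A5) quantifies their geometric ergodicity. By submultiplicativity, any two rows of $P^j$ are within total variation distance $2^{-\lfloor j/\tau\rfloor}$ of each other, and hence of $\Psi$.

An *instance* consists of a chain, rewards and features satisfying (A1)–(A5), together with an initial state. Its dimension is arbitrary, although (A3) and (A4) force $d\le1/\mu$. Define

$$\mathrm{Bias}(T)=\sup_{\text{instances}}\|\mathbb E\,T-\theta^*\|,$$

which is taken to be infinite if some expectation does not exist. In all lower bounds, the estimator may know $n,\mu,\beta$ and $\tau$.

### 3.2 TD(0) with and without averaging

**Theorem 1.** *Let $T$ be a convex combination of the iterates $\theta_0,\dots,\theta_n$ of (1), with $\theta_0$ fixed and all $\gamma_t\in[0,1]$. The step sizes and the weights may be random, provided they are independent of the trajectory. Then*

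$$\mathrm{Bias}(T)\ge\frac{\mu}{1000}\exp\Big(-18\sqrt{n\mu/\tau}\Big).$$

*Proof.* See Section 5.1.

### 3.3 Arbitrary estimators

**Theorem 2.** *There is an instance, not depending on $n$, with the following property. If $\mathbb E\,T^2\le V^2$ on this instance, then*

$$\mathrm{Bias}(T)\ge(2+V)^{-C}\exp\big(-Cn\mu(1-\beta)/\tau\big).$$

*Proof.* See Section 5.2.

**Theorem 3.** *There is an instance, not depending on $n$ and with $\sigma_*^2=1$, on which every estimator satisfies, for all integers $0\le\ell<n$,*

$$\mathbb E(T-\theta^*)^2\ge\frac{\big(1-3n\,2^{\ell/\tau}\,\mathrm{Bias}(T)\big)_+^2}{n-\ell}.$$

*Proof.* See Section 5.3.

**Remark 1.** A sample mean that discards its first $\ell$ observations has bias of order at most $2^{-\ell/\tau}$ and keeps $n-\ell$ samples. Theorem 3 shows that no processing of the discarded observations improves the exponent in this exchange.

## 4 Centering with Signed Pauses

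An epoch of CTD moves an anchor $\bar\theta$ by an approximate inverse of $A$ applied to the centering term $b_I-A_I\bar\theta$. We keep this structure, but obtain the approximate inverse $Q$ by least squares. With $R=\mathrm{Id}-QA$ small,

$$\theta^*=\bar\theta+\sum_{k\ge0}R^kQ(b-A\bar\theta).$$

We estimate the term $k=0$ from a long segment, and one randomly chosen further term from $k$ short epochs.

**Signed pauses.** Given $k\ge1$ and an epoch length $w$, draw $(j_1,\dots,j_k)$ uniformly from the $\binom{2k}{k}$ vectors of nonnegative integers with sum at most $k$. Let $e_i=0$ if $j_i=0$, and otherwise let $e_i$ be an independent fair bit. For $i=1,\dots,k$, skip $(j_i+1-e_i)w$ transitions and call the next $w$ transitions epoch $E_i$. This uses at most $3kw$ transitions. Attach the weight

$$W=\binom{2k}{k}\prod_{i:\,j_i\ge1}2(-1)^{e_i},\qquad |W|\le8^k .$$

**The estimator.** Its only parameter is a burn-in length $n_0$. Let $m=\lfloor(n-n_0)/6\rfloor$, and cut the last $6m$ transitions into consecutive segments $I_1,\dots,I_6$ of length $m$. For each $a=1,\dots,6$, let $(I,J,L)=(I_{a+2},I_a,I_{a+4})$, with indices modulo 6, and proceed as follows.

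1. *Anchor.* Set $Q=A_I^{-1}$ if this inverse exists and has norm at most $m$, and $Q=0$ otherwise. Set $\bar\theta=Qb_I$.
2. *Centering.* Set $v_0=Q(b_J-A_J\bar\theta)$.
3. *Epochs.* Draw $K\ge1$ with $\mathbb P(K=k)=2^{-k}$. If $3K>m$, set $Z=0$. Otherwise place $K$ epochs of length $w=\lfloor m/(3K)\rfloor$ in $L$ using signed pauses, and set
$$v_i=v_{i-1}-QA_{E_i}v_{i-1}\quad(1\le i\le K),\qquad Z=2^KWv_K .$$
4. *Safeguard.* Set $\tilde Z=Z\,\mathbf 1\{\|Z\|\le m\|v_0\|\}$ and $\theta^{(a)}=\bar\theta+v_0+\tilde Z$.

The output is $\hat\theta_n=\frac16\sum_a\theta^{(a)}$. The expected cost is $O(nd^2+d^3)$, as for least squares TD.

### 4.1 Finite time bound

**Theorem 4.** *Assume (A1)–(A5) and $m\ge Cd\tau/\lambda$. Let $\eta=2^{-n_0/\tau}+2^{-cm\lambda/\tau}$, and let $\bar f$ be the average of $f_t$ over the last $6m$ transitions. Then, from every initial state,*

$$\|\mathbb E\,\hat\theta_n-\theta^*\|\le Cn^3\eta, \tag{2}$$

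$$\Big(\mathbb E\|\hat\theta_n-\theta^*-A^{-1}\bar f\|^2\Big)^{1/2}\le\frac{C\sqrt d\,\tau}{\lambda^2m}+Cn^3\sqrt\eta . \tag{3}$$

*Proof.* See Section 5.4.

### 4.2 The optimal exponent

Say that a sequence of estimators $(T_n)$ has *loss at most* $\delta$ if, on every instance,

$$\limsup_{n\to\infty} n\,\mathbb E\|T_n-\theta^*\|^2\le\frac{\sigma_*^2}{1-\delta}.$$

Let $\kappa^*(\delta)$ be the supremum of $\liminf_n-\frac1n\log_2\mathrm{Bias}(T_n)$ over such sequences.

**Theorem 5.** *For every $\delta\in[0,1)$,*

$$\frac{\min\{\delta,\ c\mu(1-\beta)\}}{\tau}\le\kappa^*(\delta)\le\frac{\min\{\delta,\ C\mu(1-\beta)\}}{\tau}.$$

*In particular, $\kappa^*(\delta)=\delta/\tau$ whenever $\delta\le c\mu(1-\beta)$.*

*Proof.* See Section 5.5.

**Remark 2.** Korda and Prashanth stress that $\mu$ and the mixing rate are unknown in practice. Our estimator uses neither, while the lower bounds allow both to be known.

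## 5 Proofs

Throughout, $\rho=2^{-1/\tau}$, so $1-\rho\le\min\{1/2,(\ln2)/\tau\}$. A kernel whose rows all dominate $(1-\rho)\nu$, for one probability distribution $\nu$, satisfies (A5).

In Sections 5.1–5.3 we take $d=1$. The states have the form $(x_t,\zeta_t)$, where the $\zeta_t$ are independent fair signs, independent of the chain $(x_t)$.

### 5.1 TD(0): Proof of Theorem 1

**Step 1: The instances.** Let $x_t\in\{-1,0,1\}$ and define

$$\nu(1)=(1-\rho)\mu,\qquad\nu(-1)=\mu,\qquad\nu(0)=1-(2-\rho)\mu\ge1/2 .$$

From $x=1$, the chain stays put with probability $\rho$ and otherwise draws afresh from $\nu$. From the other two values it always draws afresh. The values $1$ and $-1$ both have stationary mass $p=\mu/(1+\rho\mu)\ge\mu/2$. Take $\phi=\zeta|x|$ and $r=\zeta y(x)$ with $|y|\le1$. Then (A1)–(A5) hold. We start from $\Psi$, which is allowed because the resulting bias is an average of biases from fixed states.

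The mean of $T$ equals the mean of $\theta_n$ when the step sizes are set to zero from a random time onwards, that time being drawn from the averaging weights. So we may take $T=\theta_n$.

Condition on the step sizes. The sign $\zeta_{t+1}$ is independent of $(\theta_t,\zeta_t)$ and of the $x$-chain. Averaging over the signs therefore turns (1) into

$$\theta_{t+1}=(1-\gamma_t|x_t|)\theta_t+\gamma_t|x_t|y(x_t).$$

Define

$$U=\mathbb E\prod_{t<n}(1-\gamma_t|x_t|),\qquad G_t(x)=\mathbb E\Big[\prod_{t<u<n}(1-\gamma_u|x_u|)\,\Big|\,x_t=x\Big],$$

and put $h_t=G_t(-1)-G_t(1)$ and $D=p\sum_{t<n}\gamma_th_t$.

For $y\equiv\pm1$ we have $\theta^*=\pm1$, and the conditional bias is $(\theta_0\mp1)U$. For $y(x)=\mp x$ we have $\theta^*=0$, and the conditional bias is $\theta_0U\pm D$. Averaging over the step sizes gives $\mathrm{Bias}(T)\ge\max\{\mathbb EU,\mathbb ED\}$, and so

$$2\,\mathrm{Bias}(T)\ge\mathbb E(U+D). \tag{4}$$

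**Step 2: The correlations cannot cancel.** Write $F_t=G_t(-1)=G_t(0)$. Conditioning on one step gives

$$F_{t-1}=\nu(0)F_t+(1-\gamma_t)\big(\nu(-1)F_t+\nu(1)G_t(1)\big),$$
$$G_{t-1}(1)=\rho(1-\gamma_t)G_t(1)+(1-\rho)F_{t-1}.$$

Hence $h_{n-1}=0$ and

$$h_{t-1}=\rho\big[\nu(0)\gamma_tF_t+(1-\nu(1))(1-\gamma_t)h_t\big].$$

Since $1-\nu(1)\ge\rho$, unrolling yields

$$h_t\ge\frac12\sum_{t<u<n}\rho^{2(u-t)}F_u\,\gamma_u\prod_{t<v<u}(1-\gamma_v)\ge0 . \tag{5}$$

Order the values as $0\prec-1\prec1$. Each $|x_u|$ is then a nondecreasing function of independent variables: the initial value, the fresh draws and the indicators of staying put. Harris's inequality (Harris, 1960) states that nonnegative nonincreasing functions of independent variables satisfy $\mathbb E\prod\ge\prod\mathbb E$.

From $\Psi$, or at any time after a start at $-1$, induction gives $\mathbb P(x_u=1)\le\mu$ and $\mathbb P(x_u=-1)\le\mu$. Using $1-z\ge e^{-2z}$ on $[0,1/2]$, we get

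$$U\ge e^{-4\mu\sum_u\gamma_u},\qquad F_t\ge e^{-4\mu\sum_{u>t}\gamma_u}. \tag{6}$$

**Step 3: The steps are either few or close together.** Let $k=\lceil\sqrt{n/(\mu\tau)}\,\rceil$. If $\sum_t\gamma_t\le4k$, then $U\ge e^{-16\mu k}$.

Otherwise, working backwards from time $n-1$, form $k$ consecutive intervals, each with total step size in $[3,4)$. One of them, say $I$, has length at most $n/k$. By (6), $F_u\ge e^{-16\mu k}$ for $u\in I$. Split $I$ into an initial and a final part, each with total step size at least 1. For $t$ in the initial part,

$$\sum_{u\in I,\,u>t}\gamma_u\prod_{t<v<u}(1-\gamma_v)=1-\prod_{u\in I,\,u>t}(1-\gamma_u)\ge1-e^{-1}\ge\tfrac12 .$$

By (5), $D\ge\frac\mu8\,4^{-n/(k\tau)}e^{-16\mu k}$.

We have $n/(k\tau)\le\sqrt{n\mu/\tau}$ and $16\mu k\le16\sqrt{n\mu/\tau}+4$. In both cases, therefore, $U+D\ge\frac{\mu}{8e^4}e^{-18\sqrt{n\mu/\tau}}$. Now apply (4) and $16e^4<1000$. ∎

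### 5.2 The limit: Proof of Theorem 2

We build a family in which the mean of any estimator is a polynomial in the parameter, while $\theta^*$ has a nearby pole.

**Step 1: The instances.** For $z\in(0,1]$, let $\nu_z$ be the Bernoulli law with mean $\lambda z$. Let $x_t\in\{0,1\}$ have kernel

$$P_z(x,x')=\rho\mathbf 1\{x=x'\}+(1-\rho)\nu_z(x').$$

Set $(\phi,r)=(\sqrt\mu,0)$ if $x=0$, and $(\phi,r)=(\zeta,\zeta)$ if $x=1$. Start at $(x_0,\zeta_0)=(0,1)$. Then (A1)–(A5) hold. The instance in the theorem is $z=1$.

With $q=\lambda z$, we have

$$b=q,\qquad\mathbb E_\Psi\phi_0^2=q+\mu(1-q),\qquad\mathbb E_\Psi\phi_0\phi_1=\mu(1-q)\big(1-(1-\rho)q\big).$$

Consequently

$$\theta^*(z)=\frac z{\alpha(z)},\qquad\alpha(z)=z+(1-\lambda z)\big(1+\beta\mu(1-\rho)z\big).$$

Since $\lambda\le1/4$ and $\beta\mu(1-\rho)\le1/8$, we have $\alpha(-2)<0<\alpha(-1/2)$. So $\alpha$ has a root $z_0\in[-2,-1/2]$. Also $|\alpha|\le3$ on $[0,1]$, and $|\alpha|\le9$ on the disc $|z-1|\le4$.

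**Step 2: Growth of the mean.** The function $g(z)=\mathbb E_zT$ is a polynomial. For every complex $z$,

$$g(z)=\mathbb E_1\Big[T\prod_{t<n}\frac{P_z(x_t,x_{t+1})}{P_1(x_t,x_{t+1})}\Big].$$

The rows of $P_z$ sum to one, and $P_1(x,\cdot)\ge(1-\rho)\nu_1$. Thus

$$\sum_{x'}\frac{|P_z(x,x')|^2}{P_1(x,x')}=1+\sum_{x'}\frac{|P_z(x,x')-P_1(x,x')|^2}{P_1(x,x')}\le1+\frac{(1-\rho)\lambda|z-1|^2}{1-\lambda}\le1+\frac{\lambda|z-1|^2}{\tau}.$$

By Cauchy–Schwarz and successive conditioning, $|g(z)|\le Ve^{8n\lambda/\tau}$ on the disc.

**Step 3: Continuation to the pole.** Let $\varepsilon=\mathrm{Bias}(T)$. We may assume $3\varepsilon\le1$. The polynomial $h(z)=\alpha(z)g(z)-z$ satisfies

$$|h|\le3\varepsilon\ \text{ on }[0,1],\qquad|h|\le M:=5+9Ve^{8n\lambda/\tau}\ \text{ on the disc},\qquad|h(z_0)|\ge\tfrac12 .$$

The two-constants theorem (Ransford, 1995, Section 4.3) gives $|h(z)|\le(3\varepsilon)^{\omega(z)}M^{1-\omega(z)}$, where $\omega(z)$ is the harmonic measure of $[0,1]$ in the domain $\{|z-1|<4\}\setminus[0,1]$. This function is positive and continuous, so it is at least an absolute constant $\omega_0>0$ on $[-2,-1/2]$. Therefore $\varepsilon\ge\frac13(2M)^{-1/\omega_0}$, which is the claim. ∎

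### 5.3 The price: Proof of Theorem 3

**Step 1: The estimator must respond to the data.** For $z\in(-1,1)$, let $x_1,x_2,\dots$ be independent signs with mean $z$. Take $\phi=\zeta$ and $r=\zeta x$, and start at $(1,1)$. Then $A=1$ and $\theta^*=z$. The instance in the theorem is $z=0$, for which $f_t=x_t$ and $\sigma_*^2=1$.

Let $\varepsilon=\mathrm{Bias}(T)<\infty$. Averaging over internal randomness preserves the bias and does not increase the squared error. So we may assume that $T$ is a function of the observations $o_t=(\phi_t,r_t)\in\{\pm1\}^2$.

The polynomial $g(z)=\mathbb E_zT=\mathbb E_0[T\prod_{j=1}^n(1+zx_j)]$ satisfies $|g(z)-z|\le\varepsilon$ on $[-1,1]$. Bernstein's inequality states that a polynomial $h$ of degree at most $n$ has $|h'(0)|\le n\max_{[-1,1]}|h|$. Hence

$$\sum_{j=1}^n\mathbb E_0[Tx_j]=g'(0)\ge1-n\varepsilon . \tag{7}$$

**Step 2: It cannot respond to the early data.** Fix a word $u_0,\dots,u_n\in\{\pm1\}^2$ with $u_0=(1,1)$, and put

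$$m_i=\mathbb E_0[T\mid o_0=u_0,\dots,o_i=u_i].$$

For $0\le j\le n$, add states $0,\dots,j$ to the instance $z=0$, and let state $i$ emit $u_i$. From $i<j$, move to $i+1$ with probability $\rho$, and otherwise to a uniformly chosen original state. From $j$, always move to a uniformly chosen original state. Start at state $0$. For this chain $\theta^*=0$, and the mean of $T$ is

$$B_j=\sum_{i<j}\rho^i(1-\rho)m_i+\rho^jm_j .$$

The chain satisfies (A2)–(A5). Mixing its kernel with an arbitrarily small multiple of the uniform kernel on all states preserves these assumptions and gives (A1). Both $\mathbb ET$ and $\theta^*$ are continuous under this perturbation, because the chain is finite and has a unique stationary law. Thus $|B_j|\le\varepsilon$.

Since $B_j-B_{j-1}=\rho^j(m_j-m_{j-1})$, we obtain $|m_j-m_{j-1}|\le2\varepsilon\,2^{j/\tau}$ for every word. Evaluating at the observed word,

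$$|\mathbb E_0[Tx_j]|=|\mathbb E_0[(m_j-m_{j-1})x_j]|\le2\varepsilon\,2^{j/\tau}.$$

Together with (7), this gives $\mathbb E_0[T\sum_{j=\ell+1}^nx_j]\ge1-3n\varepsilon\,2^{\ell/\tau}$. The sum has second moment $n-\ell$, so Cauchy–Schwarz completes the proof. ∎

### 5.4 Signed pauses: Proof of Theorem 4

For a real random variable $X$, write $[X]_p=(\mathbb E|X|^p)^{1/p}$. We first prove a dimension-free moment bound, and then the decoupling property of signed pauses.

**Lemma 1.** *Let $X_t=(s_t,s_{t+1})$. Let $\xi$ take values in a Euclidean space, with $\mathbb E_\Psi\xi(X_0)=0$, $\mathbb E_\Psi\|\xi(X_0)\|^2\le\sigma^2$ and $\|\xi\|\le B$. Then, for every initial law and every even $p\ge2$,*

$$\Big[\,\Big\|\sum_{t<w}\xi(X_t)\Big\|\,\Big]_p\le C\big(\sigma\sqrt{p\tau w}+Bp\tau\big).$$

*Proof.* The case $p>w$ is trivial, so let $p\le w$ and condition on $X_0=x_0$. Let $H$ be the kernel of $(X_t)$ and $\pi$ its stationary law. Put $\Lambda_j(x,y)=H^j(x,y)-\pi(y)$. For all $j\ge0$, (A5) and stationarity give

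$$\sum_y|\Lambda_j(x,y)|\le a_j:=4\cdot2^{-j/\tau},\qquad\sum_x\pi(x)|\Lambda_j(x,y)|\le2\pi(y).$$

By Cauchy–Schwarz,

$$\sum_{x,y}\pi(x)|\Lambda_j(x,y)|\,\|\xi(x)\|\,\|\xi(y)\|\le\sqrt{2a_j}\,\sigma^2 . \tag{8}$$

Both $\sum_ja_j$ and $\sum_j\sqrt{2a_j}$ are at most $\bar\tau=12\tau$.

Expand the $p$-th power of the norm into products of $p/2$ inner products. Each product is a multilinear form of norm at most one in $p$ of the vectors $\xi(X_t)$. Each sorted tuple $0\le t_1\le\dots\le t_p<w$ arises at most $p!$ times. The joint law at these times is

$$\prod_{i=1}^p\big(\pi(x_i)+\Lambda_{t_i-t_{i-1}}(x_{i-1},x_i)\big),\qquad t_0=0 .$$

Multiply out, and let each factor $\pi$ open a new cluster of consecutive indices. Each resulting signed measure is a product over clusters. We bound each cluster and sum over its time gaps.

- The $\ell\ge0$ indices before the first factor $\pi$ contribute at most $(\bar\tau B)^\ell$.
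- A cluster of size one makes the term vanish, by multilinearity and $\sum_x\pi(x)\xi(x)=0$.
- A cluster of size $\ell\ge2$ contributes at most $\bar\tau\sigma^2(\bar\tau B)^{\ell-2}$, by (8) applied to its first two indices.

The opening times of $q\le p$ clusters can be chosen in at most $\binom{w+q-1}{q}\le(2w)^q/q!$ ways. So the $p$-th moment is at most $p!$ times the coefficient of $u^p$ in

$$\frac1{1-\bar\tau Bu}\exp\Big(\frac{2w\bar\tau\sigma^2u^2}{1-\bar\tau Bu}\Big).$$

All coefficients are nonnegative. At $u=\min\{1/(2\bar\tau B),\sqrt{p/(w\bar\tau\sigma^2)}\}$ the function is at most $2e^{4p}$. The moment is therefore at most $2e^{4p}p!\,u^{-p}$, and taking $p$-th roots proves the lemma. ∎

**Lemma 2.** *Let $w\ge\tau$ and $\varrho=2^{-\lfloor w/\tau\rfloor}$. Let $Y$ be a matrix-valued function of $(s_0,\dots,s_w)$. Suppose that, for some norm $|\cdot|$, we have $\mathbb E[\,|Yv|\mid s_0=s]\le\epsilon|v|$ for all $s$ and $v$. Let $Y_1,\dots,Y_k$ be the values of $Y$ on epochs placed by signed pauses. Then, for every initial law,*

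$$\big|\mathbb E[W\,Y_k\cdots Y_1v]-(\mathbb E_\Psi Y)^kv\big|\le(8\epsilon\varrho)^k|v| .$$

*Proof.* Consider families of vectors $x=(x(s))_s$, with norm $\sum_s|x(s)|$. A scalar kernel $D$ acts on them by $(xD)(s')=\sum_sD(s,s')x(s)$. An epoch acts by

$$(x\mathcal Y)(s')=\sum_s\mathbb E[Y\mathbf 1\{s_w=s'\}\mid s_0=s]\,x(s),$$

and $\mathcal Y$ has norm at most $\epsilon$.

Put $D_0=P^w$ and $D_j=P^{(j+1)w}-P^{jw}$ for $j\ge1$. By (A5), $D_j$ has norm at most $2\varrho^j$. The series $\sum_jD_j$ telescopes to the kernel whose rows all equal $\Psi$.

Let $x(s)=\mathbb P(s_0=s)v$. Averaging over the bit $e_i$ with its weight produces $D_{j_i}$, and the factor $\binom{2k}k$ turns the average over $(j_i)$ into a sum. By the Markov property,

$$\mathbb E[W\,Y_k\cdots Y_1v]=\sum_{j_1+\dots+j_k\le k}\ \sum_s\big(xD_{j_1}\mathcal Y\cdots D_{j_k}\mathcal Y\big)(s).$$

Without the constraint on $|j|=\sum_i j_i$, the sum converges absolutely and equals $(\mathbb E_\Psi Y)^kv$. Since $2\varrho\le1$, the omitted terms have total norm at most

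$$(2\epsilon)^k\sum_{|j|>k}\varrho^{|j|}\,|v|\le(2\epsilon)^k(2\varrho)^k\sum_{j_1,\dots,j_k\ge0}2^{-|j|}\,|v|=(8\epsilon\varrho)^k|v| .\qquad∎$$

*Proof of Theorem 4.* Let $S=(A+A^\top)/2$, $\|v\|_S^2=v^\top Sv$ and $N=m\lambda/\tau$.

**Step 1: Preliminary bounds.** With $u_t=\phi_t^\top v$, we have $\|v\|_S^2=\mathbb E_\Psi u_0^2-\beta\,\mathbb E_\Psi u_0u_1$. Stationarity gives

$$\lambda\|v\|^2\le\|v\|_S^2\le2\|v\|^2,\qquad\mathbb E_\Psi\|A_0v\|^2\le\mathbb E_\Psi(u_0-\beta u_1)^2\le2\|v\|_S^2 .$$

From $\|A^{-1}x\|_S^2=x^\top A^{-1}x$ we get $\|A^{-1}x\|_S\le\|x\|/\sqrt\lambda$. In particular, $\|\theta^*\|_S^2\le1/\lambda$ and $\|\theta^*\|\le1/\lambda$.

Apply Lemma 1 to $(A_t-A)v$, with $\sigma^2=2\|v\|_S^2$ and $B=4\|v\|_S/\sqrt\lambda$. For an interval $E$ of length $w$, entered in any state, and even $p\le w\lambda/\tau$, this gives

$$\big[\,\|(A_E-A)v\|\,\big]_p\le C_0\sqrt{p\tau/w}\,\|v\|_S \tag{9}$$

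with an absolute constant $C_0$. Fix $c_0\le1/24$ such that $10C_0\sqrt{2c_0}\le1/256$. We take the hypothesis of the theorem to be $N\ge d/c_0$, and set $c=c_0/2$. Then $k_0=\lfloor c_0N\rfloor$ satisfies $k_0\ge d$ and $2^{-k_0}\le\eta$. Also $m\ge24/\lambda$.

Applying Lemma 1 to $f_t$, with $\sigma^2=6/\lambda$ and $B=3/\lambda$, gives

$$[\,\|f_I\|\,]_4+[\,\|f_J\|\,]_4\le C/\sqrt N . \tag{10}$$

**Step 2: Reduction to independent segments.** Since $\bar f=\frac16\sum_af_{I_a}$, it suffices to prove (2) and (3) for one $\theta^{(a)}$, with $f_J$ in place of $\bar f$. By construction,

$$\|\bar\theta\|\le m,\qquad\|v_0\|\le3m^2,\qquad\|\tilde Z\|\le3m^3 .$$

So $\theta^{(a)}$, $\theta^*$ and $A^{-1}f_J$ are all bounded by $Cn^3$.

The segments $I,J,L$ start no earlier than time $n_0$ and are at least $m$ steps apart. By (A5), their joint law is within total variation distance $2\cdot2^{-n_0/\tau}+4\cdot2^{-m/\tau}\le4\eta$ of the law of three independent stationary segments. Passing to that law costs $Cn^3\eta$ in (2) and $Cn^3\sqrt\eta$ in (3). We work under it from now on. Likewise, we may disregard any event of probability $O(\eta)$.

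**Step 3: The anchor.** Let $\Delta=\|S^{-1/2}(A_I-A)S^{-1/2}\|$. Apply (9) on a $\frac12$-net of the $\|\cdot\|_S$-unit sphere, of size at most $5^d$. For even $p\in[d,N]$,

$$[\Delta]_p\le2\cdot5^{d/p}C_0\sqrt{p/N}\le10C_0\sqrt{p/N}.$$

Taking $p=4d$, and then $p=2k_0$ with Markov's inequality, we obtain

$$[\Delta]_4\le C\sqrt{d/N},\qquad\mathbb P(\Delta>1/128)\le2^{-2k_0}\le\eta . \tag{11}$$

We restrict attention to the event $\Delta\le1/128$, which depends only on $I$. On it, $v^\top A_Iv\ge\frac12\|v\|_S^2$ for all $v$. So $A_I$ is invertible and $\|A_I^{-1}\|\le2/\lambda\le m$. Therefore $Q=A_I^{-1}$, $R=Q(A_I-A)$, and

$$\|Qx\|_S\le2\|S^{-1/2}x\|\le2\|x\|/\sqrt\lambda,\qquad\|Rv\|_S\le2\Delta\|v\|_S\le\|v\|_S/64 . \tag{12}$$

Let $Y_E=\mathrm{Id}-QA_E=R-Q(A_E-A)$. With $Q$ held fixed, and under the conditions of (9),

$$\big[\,\|Y_Ev\|_S\,\big]_p\le\Big(2\Delta+2C_0\sqrt{p\tau/(w\lambda)}\Big)\|v\|_S . \tag{13}$$

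**Step 4: The epochs.** Condition on the segments $I,J$ and on $K=k\le k_0$. Then $w\ge m/(6k)$ and $w\ge\tau$. For even $p$ with $pk\le4k_0$, we have $p\tau/(w\lambda)\le6pk/N\le24c_0\le1$. The factor in (13) is then at most

$$\epsilon_{p,k}=2\Delta+2C_0\sqrt{6pk/N}\le1/32 .$$

Given the pauses, apply (13) to each epoch in turn, using the Markov property. Since $2^k|W|\le16^k$,

$$[\,\|Z\|_S\,]_p\le(16\epsilon_{p,k})^k\|v_0\|_S\le2^{-k}\|v_0\|_S . \tag{14}$$

If $\tilde Z\ne Z$, then $v_0\neq0$ and $\|Z\|_S>m\sqrt{\lambda/2}\,\|v_0\|_S\ge\|v_0\|_S$. Take $p=2\lceil k_0/k\rceil$, so that $2k_0\le pk\le4k_0$. By (14),

$$\mathbb E\|Z-\tilde Z\|_S\le\frac{\mathbb E\|Z\|_S^p}{\|v_0\|_S^{p-1}}\le2^{-2k_0}\|v_0\|_S . \tag{15}$$

(If $v_0=0$, the final bound is trivial.)

Lemma 2 applies with the norm $\|\cdot\|_S$, with $\epsilon=1/32$ and with $\mathbb E_\Psi Y=R$. Moreover, $k\lfloor w/\tau\rfloor=k\lfloor m/(3k\tau)\rfloor\ge m/(6\tau)\ge k_0$. Hence

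$$\|2^{-k}\,\mathbb EZ-R^kv_0\|_S\le4^{-k}2^{-k_0}\|v_0\|_S . \tag{16}$$

**Step 5: The bias.** Combine (15) and (16), average over $K$, and use $\mathbb P(K>k_0)=2^{-k_0}$. Passing between the two norms costs at most a factor $\sqrt{2/\lambda}\le m$. Thus

$$\mathbb E[\tilde Z\mid I,J]=\sum_{k=1}^{k_0}R^kv_0+O(m^32^{-k_0}).$$

Since $J$ is stationary and independent of $I$, we have $\mathbb E[v_0\mid I]=(\mathrm{Id}-R)(\theta^*-\bar\theta)$. The series telescopes:

$$\mathbb E[\theta^{(a)}\mid I]=\theta^*-R^{k_0+1}(\theta^*-\bar\theta)+O(m^32^{-k_0}).$$

By (12), the middle term is also $O(m^32^{-k_0})$. This proves (2).

**Step 6: The variance.** We have $\bar\theta-\theta^*=Qf_I$ and $Q=(\mathrm{Id}-R)A^{-1}$. Therefore

$$v_0=Qf_J-Qf_I+Y_JQf_I,$$
$$\theta^{(a)}-\theta^*-A^{-1}f_J=Y_JQf_I-RA^{-1}f_J+\tilde Z . \tag{17}$$

By (10), (12) and (13), the $S$-norms of $Qf_I$, $A^{-1}f_J$ and $v_0$ are at most $C/\sqrt{\lambda N}$ in $L^4$. By (14) with $p=2$, and because $16\epsilon_{2,k}\le1$,

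$$\mathbb E\big[\|\tilde Z\|_S^2\,\mathbf 1\{K\le k_0\}\mid I,J\big]\le\sum_{k\le k_0}2^{-k}(16\epsilon_{2,k})^2\|v_0\|_S^2\le C\Big(\Delta^2+\frac1N\Big)\|v_0\|_S^2 .$$

By (13) and (12), the other two terms of (17) gain the same factor $C(\Delta^2+1/N)$ in mean square, relative to $Qf_I$ and $A^{-1}f_J$ respectively. Cauchy–Schwarz and (11) now bound the $S$-norm of (17) in $L^2$ by $C\sqrt{d/N}/\sqrt{\lambda N}$, outside events of probability $O(\eta)$. In the Euclidean norm this is $C\sqrt d/(\lambda N)$, which proves (3). ∎

### 5.5 Derivation of rates: Proof of Theorem 5

Let $(T_n)$ have loss at most $\delta$. Its second moments on the instance of Theorem 2 are eventually bounded, so its exponent is at most $C\lambda/\tau$.

Next, take $\delta'\in(\delta,1)$ and $\ell=\lceil\delta'n\rceil$. On the instance of Theorem 3,

$$\limsup_n\,(n-\ell)\,\mathbb E(T_n-\theta^*)^2\le\frac{1-\delta'}{1-\delta}<1 .$$

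So $n2^{\ell/\tau}\mathrm{Bias}(T_n)$ is eventually bounded away from zero, and the exponent is at most $\delta'/\tau$. Letting $\delta'\downarrow\delta$ proves the upper bound.

For the lower bound, let $\delta\le1/2$ and use $\hat\theta_n$ with $n_0=\lceil\delta n+\sqrt n\,\rceil$. Since $d\le1/\mu$, Theorem 4 applies to all instances once $n$ is large. We have $6m/n\to1-\delta$, and the right side of (3) is $O(1/n)$. The law of $\bar f$ is within $2\cdot2^{-n_0/\tau}$ of its stationary law. Hence

$$n\,\mathbb E\|\hat\theta_n-\theta^*\|^2\to\frac{\sigma_*^2}{1-\delta}.$$

By (2), the exponent is at least $\min\{\delta,c\lambda/12\}/\tau$. For $\delta>1/2$, use the estimator for $\delta=1/2$. ∎

## 6 An Example

A direct calculation shows that centering alone does not remove the bias. Consider CTD as written in Xu et al. (2020, Algorithm 2), without projection, with epoch length $M\ge2$ and step size $\gamma\in(0,1/2]$. Let $s_t=(\zeta_t,\zeta_{t+1})$ for independent fair signs $\zeta_t$, and take $\phi_t=\zeta_t$ and $r_t=\zeta_{t+1}$. Then (A1)–(A5) hold with $\tau=2$. The $b_t=\zeta_t\zeta_{t+1}$ are independent fair signs, $A_t=1-\beta b_t$, and $\theta^*=0$.

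Given a batch $I$ and an anchor $\bar\theta$, the next anchor has mean $\bar\theta+q(A_I)(b_I-A_I\bar\theta)$, where

$$q(x)=\frac\gamma M\sum_{t=1}^M\sum_{i=0}^{t-1}(1-\gamma x)^i .$$

From the second epoch on, the anchor means therefore follow a fixed affine recursion with constant term $\mathbb E[q(1-\beta b_I)b_I]$. This term is positive, because $b_I$ is symmetric and $q$ is strictly decreasing on $[0,2]$. So the anchor means do not converge to $\theta^*$.

## 7 Conclusions

Exponential convergence from a single trajectory is possible for the bias. Its best rate is of order $\mu(1-\beta)/\tau$, and it always costs a fixed fraction of the samples. For rates below a constant multiple of the best one, that fraction is exactly $\tau$ times the rate. TD(0), with any schedule of step sizes in $[0,1]$ and any averaging, cannot reach an exponential rate.

We have not identified the constant in the best rate, nor whether it can be reached with $O(d)$ memory and work per step. Theorem 3 concerns estimators that see features and rewards, and does not cover those that also use the identities of the states.
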